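\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\core}{core}
\title{\Large\textbf{Error-free randomized search for one excellent element\\ in any number of rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Katona's search problem asks for one excellent element among $n$, or a correct report that there is none, using noiseless subset tests arranged in $r$ rounds. For fixed $r$, deterministic procedures need about $rn^{1/r}$ tests in the worst case. We determine, for every $r$, the order of the minimax expected number of tests for randomized procedures that never err. The excellent set is arbitrary but is fixed before the randomization. The cost is $n$ for one round, $\Theta(\log^3 n)$ for two, $\Theta(\log^{3/2}n)$ for three, and $\Theta(\log n)$ for four or more. The fully adaptive value $(1+o(1))\log_2 n$ can be attained in five rounds but not in four. We also treat elements that are independently excellent with a known probability $p$. Error-free two-round search then costs $\Theta(\log^2 n)$ for $p=n^{-\beta}$ with fixed $0<\beta<1$, and $\Theta(\log^2n/\log\log n)$ for $p=\lambda/n$ with fixed $\lambda>0$. In particular, the logarithmic law of Nagananda and Kim does not extend to the finite-$n$ feasibility boundary of their model. The main lower bounds rest on a counting argument for successive deletions and an inequality for union-closed families.
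\end{abstract}

\section{Introduction}\label{sec:intro}
In the search problem of \citet{Katona2011}, an unknown subset of a population of size $n$ consists of excellent elements. A test reveals whether a chosen subset contains such an element. The tester must exhibit one excellent element or establish that none exists. Bisection does this with about $\log_2n$ tests, but the cost rises sharply when tests are submitted in a few batches, or rounds. Katona showed that one round requires $n$ tests and that two rounds require about $2\sqrt n$. \citet{Gerbner2016} proved his conjecture that the cost for a fixed number $r$ of rounds is $rn^{1/r}+\mathcal{O}(1)$. Analogous bounds for linear queries are due to \citet{Assadi2020} and \citet{Chakrabarti2021}. All of these lower bounds concern the worst case of a deterministic procedure.

\citet{Nagananda2026} asked what the problem costs on average. In their model each element is independently excellent with probability $\lambda/n$, and the procedure may fail with probability $\alpha$. For fixed $e^{-\lambda}<\alpha<1$, they proved that the optimal expected cost in two rounds is $\Theta(\log n)$. They also asked how much is lost by limiting the number of rounds. Their formulation changes Katona's problem in three ways: the cost is averaged, the prior is known, and the tester may miss an excellent element that is present. With all three changes, rounds beyond the second do not affect the order of the cost.

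In this paper we make only the first change. The answer must always be correct, and the expected cost must be small whatever the excellent set. We find the order of this cost for every number of rounds. The second, third and fourth rounds each lower the order, and the fifth lowers the leading constant to its adaptive value.

The statistical reason to study this version is that prevalence is often unknown when a screening experiment is planned. A design that is cheap on average should remain so if the assumed prevalence is wrong, and its conclusion should remain valid. Our lower bounds for two and three rounds already hold for a Bernoulli model whose prevalence is spread evenly on a logarithmic scale.

\subsection{Problem formulation}\label{subsec:formulation}
Write $[n]=\{1,\dots,n\}$, and let $E\subseteq[n]$ be the excellent set. A test $A\subseteq[n]$ is positive if $A\cap E\ne\varnothing$ and negative otherwise. In each of its $r$ rounds, a deterministic procedure submits a family of tests that depends only on the answers from earlier rounds. We call it \emph{exact} if it outputs a member of $E$ for every nonempty $E$ and reports emptiness for $E=\varnothing$. A randomized exact procedure uses a random seed, independent of $E$, to select a deterministic exact procedure.

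Let $T$ be the total number of tests. Our main object is
\begin{equation}
R_n^{(r)}=\min_{\Pi}\ \max_{E\subseteq[n]}\ \EE^{\Pi}_{E}[T],
\end{equation}
where $\Pi$ ranges over randomized exact $r$-round procedures. By the minimax theorem, this is also the optimal expected cost under a least favorable prior. We write $B_n^{(r)}(p)$ for the optimal expected cost of an exact $r$-round procedure when the elements are independently excellent with known probability $p$. Following \citet{Nagananda2026}, $M_n^{(2)}(\lambda,\alpha)$ denotes the optimal expected two-round cost for $p=\lambda/n$ when an excellent element need only be output with probability at least $1-\alpha$.

The closest work on randomized search permits failure. One round of $\mathcal{O}(\log^2n\,\log(1/\delta))$ tests finds an excellent element, if there is one, with probability $1-\delta$; see \citet{Assadi2020}, \citet{Bshouty2023} and \citet{Bshouty2026}. The last paper proves tight one-round bounds for constant $\delta$. \citet{Kapralov2017} proved a lower bound, including the dependence on $\delta$, for a related sketching problem. Our two-round upper bound is an immediate consequence of the one-round construction. The lower bound needs a further argument, because the first of two rounds does not have to name an excellent element. It only has to confine one to a short list.

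Recovering all of $E$ in a few rounds has a larger literature. \citet{Damaschke2012} give randomized procedures with a small failure probability. For error-free recovery in two rounds with $p=\lambda/n$, the order $\log^2n/\log\log n$ goes back to \citet{Knill1995} and \citet{Berger2002}. Their lower bounds count unresolved elements, most of which a search for one element may ignore. When an upper bound on $|E|$ is promised, finding one element in one round is the single-user tracing problem of \citet{Csuros2005} and \citet{Alon2006}.

Section~\ref{sec:main} states and proves the results. Section~\ref{sec:numerical} evaluates the two-round construction for some population sizes, and Section~\ref{sec:conclusion} lists open questions.

\section{Exact search under an expected-cost criterion}\label{sec:main}
Logarithms and entropies are natural unless a base is shown. Throughout, $n$ is sufficiently large, and
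\[
\ell=\log n,\qquad b=\lceil\log_2n\rceil .
\]

\subsection{Main results}
\begin{theorem}\label{thm:main}
The minimax expected cost of exact search satisfies $R_n^{(1)}=n$ and
\[
R_n^{(2)}=\Theta(\log^3n),\qquad R_n^{(3)}=\Theta(\log^{3/2}n),\qquad R_n^{(4)}=\Theta(\log n).
\]
There is an absolute constant $\delta>0$ such that $R_n^{(4)}\ge(1+\delta)\log_2n$ for all large $n$. For every $r\ge5$,
\[
\log_2n\le R_n^{(r)}\le\log_2n+\mathcal{O}\bigl(\sqrt{\log n}\,(\log\log n)^2\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:bayes}
Fix $\lambda>0$ and $0<\beta<1$. With constants depending on $\lambda$ or $\beta$, the following hold.
\begin{enumerate}[(a)]
\item $B_n^{(2)}(\lambda/n)=\Theta(\log^2n/\log\log n)$. The same order holds for $M_n^{(2)}(\lambda,\alpha_n)$ at the feasibility boundary $\alpha_n=(1-\lambda/n)^n$.
\item $B_n^{(2)}(n^{-\beta})=\Theta(\log^2n)$.
\item For $r\ge3$, both $B_n^{(r)}(\lambda/n)$ and $B_n^{(r)}(n^{-\beta})$ are $\Theta(\log n)$.
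\end{enumerate}
\end{theorem}

Two parts of Theorem~\ref{thm:main} are classical. Katona's one-round bound applies to every seed and gives $R_n^{(1)}=n$. If $E$ is a uniformly random singleton, the answers form a prefix-free code for it, so $R_n^{(r)}\ge\log_2n$.

The other exponents have the following informal explanation. A failure just before the last round costs a power of $n$, so its probability must be polynomially small. With two rounds, this calls for about $\ell$ attempts at each of $\ell$ possible scales of $|E|$, and an attempt uses about $\ell$ tests. With three rounds, spending $\sigma$ tests per scale yields a subset that is very unlikely to hold more than about $\ell/\sigma$ excellent elements. Searching that subset costs $\ell^2/\sigma$. The sum $\ell\sigma+\ell^2/\sigma$ is smallest at $\sigma=\sqrt\ell$. We give the constructions first and then show that no other design has a smaller order.

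\subsection{Constructions attaining the upper bounds}\label{subsec:upper}
Every procedure below includes $[n]$ in its first round and stops if that test is negative.

A \emph{sample of density $q$} from a set $S$ retains each element of $S$ independently with probability $q$. A set is \emph{isolating} if it contains exactly one excellent element. If $|S\cap E|=d$ and $1/2<qd\le1$, the sample is isolating with probability
\begin{equation}\label{eq:isolate}
dq(1-q)^{d-1}\ge\frac1{2e}>\frac16 .
\end{equation}
A \emph{ladder} consists of independent samples from $[n]$ of densities $1,2^{-1},\dots,2^{-b}$. For nonempty $E$, it contains an isolating set with probability at least $1/6$. Such geometric sampling is standard; see \citet{Flajolet1985} and \citet{Jowhari2011}. We use three further standard operations on a set $S$.

\emph{Identification} \citep[see, for example,][]{Truong2020}. Let $w$ be least with $\binom{w}{\lfloor w/2\rfloor}\ge n$, so that $w=\log_2n+\mathcal{O}(\log\ell)$. Label the elements by distinct $\lfloor w/2\rfloor$-subsets of $[w]$. For each $i\in[w]$, test the members of $S$ whose label contains $i$. Exactly $\lfloor w/2\rfloor$ tests are positive if and only if $S$ is isolating, and in that case the answers name the excellent element.

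\emph{A check of length $\sigma$.} Split $S$ uniformly at random into two parts and test both. Do this $\sigma$ times independently, in one round. The set \emph{passes} if exactly one part is positive every time. A set with $k\ge1$ excellent elements passes with probability $2^{-\sigma(k-1)}$, and a set with none never passes.

\emph{Screening with parameter $k$.} Test $\lceil e(k+1)\ell\rceil$ independent samples from $S$ of density $1/(k+1)$. In the next round, test individually each member of $S$ that lay in no negative test. This always determines $S\cap E$. If $|S\cap E|\le k$, each sample clears a given non-excellent element with probability at least $1/(e(k+1))$. That element therefore survives with probability at most $1/n$, and the expected cost is $\mathcal{O}(k\ell)$. In all cases the cost is at most $\mathcal{O}(k\ell)+n$.

\paragraph{Two rounds.} Apply identification to every set in $4b$ independent ladders. If no element is found, test all elements individually. Since $(5/6)^{4b}\le1/n$,
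\begin{equation}\label{eq:two-upper}
R_n^{(2)}\le4b(b+1)w+2=\mathcal{O}(\ell^3).
\end{equation}

The next lemma serves for both three and four rounds. Its checks become shorter along a sequence of attempts, which avoids an extra factor for repetition.

\begin{lemma}\label{lem:routine}
Let $1\le\sigma\le b$ be an integer, and let $\mathcal{L}_1,\dots,\mathcal{L}_\sigma$ be lists of at most $g\le b+1$ sets each. Let $j_*$ be the first index whose list contains an isolating set, with $j_*=\infty$ if there is none. There is an exact three-round procedure whose expected cost is $\mathcal{O}(g\sigma)$ if $E=\varnothing$, is $\mathcal{O}(g\sigma+j_*^2\ell^2/\sigma)$ if $j_*<\infty$, and is $\mathcal{O}(\ell^3)$ in all cases.
\end{lemma}
\begin{proof}
Put $\sigma_j=\lceil\sigma/j^2\rceil$ and $k_j=\lceil2b/\sigma_j\rceil\le3bj^2/\sigma$. In the first round, apply a check of length $\sigma_j$ to every set of $\mathcal{L}_j$, for all $j$. This takes $\mathcal{O}(g\sigma)$ tests. Choose a passing set with the least index $j$ and screen it with parameter $k_j$. If no set passes, run the two-round procedure. A passing set meets $E$, so the procedure is exact.

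A set of $\mathcal{L}_j$ with more than $k_j$ excellent elements passes with probability at most $2^{-\sigma_jk_j}\le n^{-2}$. The individual tests caused by such sets add at most $g\sigma/n$ to the expected cost. Apart from these, screening costs $\mathcal{O}(j^2\ell^2/\sigma)$ in expectation, which is always $\mathcal{O}(\ell^3)$. An isolating set always passes, so $j\le j_*$ when $j_*<\infty$.
\end{proof}

\paragraph{Three rounds.} Take independent ladders as the lists, with $\sigma=\lceil\sqrt b\rceil$. For nonempty $E$ we have $\PP(j_*>j)\le(5/6)^j$ for $j\le\sigma$. Hence
\[
R_n^{(3)}=\mathcal{O}\bigl(\ell\sigma+\ell^2/\sigma+\ell^3(5/6)^\sigma\bigr)=\mathcal{O}(\ell^{3/2}).
\]

\paragraph{Four rounds.} Let $S_0=[n]$, and let $S_{i+1}$ be a sample of density $1/2$ from $S_i$. In the first round test $S_0,\dots,S_b$. Let $S$ be the last positive set, and put $D=|S\cap E|$. For $k\ge1$, the expected number of indices with $|S_i\cap E|=k$ is at most $2$. At each of them the next set misses $E$ with probability $2^{-k}$. Also $\PP(|S_b\cap E|=k)\le1/k!$. Thus $\PP(D=k)\le2^{1-k}+1/k!$.

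Now apply Lemma~\ref{lem:routine} with $\sigma=b$ and $g=1$, taking for $\mathcal{L}_j$ an independent sample from $S$ of density $j^{-1/2}$. If $j\ge D^2$, this sample is isolating with probability at least $1/(e\sqrt j)$. Using the indices in $(j/2,j]$, we obtain, for $j\le b$ and an absolute $c>0$,
\begin{equation}\label{eq:jstar}
\PP(j_*>j)\le\PP(D^2>j/2)+e^{-\sqrt j/(2e)}=\mathcal{O}(e^{-c\sqrt j}).
\end{equation}
So $\EE[j_*^2\mathbf{1}\{j_*<\infty\}]$ and $\ell^3\PP(j_*=\infty)$ are bounded, and $R_n^{(4)}=\mathcal{O}(\ell)$.

\paragraph{Five rounds.} Put $a=\lceil\sqrt b\rceil$. In the first round test only $S_0,S_a,S_{2a},\dots,S_{a^2}$, and let $S$ be the last positive set. Since $\EE|S_{a^2}\cap E|\le1$,
\[
\PP(|S\cap E|>4^a)\le a(1-2^{-a})^{4^a}+4^{-a}=\mathcal{O}(\ell^{-3}).
\]
In the second round take $\lceil18\log\ell\rceil$ independent samples from $S$ at each density $1,2^{-1},\dots,2^{-2a}$, and give each a check of length $\lceil4\log_2\ell\rceil$. By \eqref{eq:isolate} and a union bound, with probability $1-\mathcal{O}(\ell^{-3})$ some sample passes and every passing sample is isolating. In the third round apply identification to one passing sample. If no element has been found, run the two-round procedure.

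The first two rounds cost $\mathcal{O}(\sqrt\ell\,(\log\ell)^2)$, the third costs at most $w$, and the last two cost $\mathcal{O}(1)$ in expectation. This proves all the upper bounds in Theorem~\ref{thm:main}.

\subsection{A small family of tests leaves many inputs ambiguous}\label{subsec:ambiguous}
Set
\[
z=\lfloor n^{1/4}\rfloor,\qquad J=\lfloor n^{1/10}\rfloor,\qquad u_0=n^{-19/20}.
\]
Let $\F$ be a family of tests containing $[n]$. The elements that remain candidates after these tests form the set
\[
\cl(E)=[n]\setminus\bigcup\{A\in\F:A\cap E=\varnothing\},
\]
which increases with $E$. An element $x\in E$ is \emph{exposed} in $E$ if it lies in some $A\in\F$ with $|A\cap\cl(E)|\le z$. The set $E$ is \emph{ambiguous} for $\F$ if it has no exposed element. Equivalently, every positive test retains more than $z$ candidates.

The following is a form of the last-round lemma of \citet{Katona2011} and \citet[Lemma 5]{Gerbner2016}. It holds with any positive integer in place of $z$.

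\begin{lemma}\label{lem:last}
Suppose that a deterministic procedure is correct on all nonempty inputs. Let $\F$ consist of $[n]$ and the tests made on input $E$ before the last round. If $E$ is nonempty and ambiguous for $\F$, then the last round on $E$ has at least $z$ tests.
\end{lemma}
\begin{proof}
Put $C_0=\cl(E)$. A set obtained by removing at most $z$ elements from $C_0$ meets the same members of $\F$ as $E$. It is therefore nonempty and leads to the same last round. For $j=1,\dots,z$, form $C_j$ by removing from $C_{j-1}$ the element output on input $C_{j-1}$. The outputs on $C_{j-1}$ and $C_j$ differ, so some last-round test meets $C_{j-1}$ and misses $C_j$. These tests are distinct because the sets $C_j$ decrease.
\end{proof}

A union of ambiguous sets is ambiguous, and so is $\varnothing$. Every $E$ therefore has a largest ambiguous subset $\core(E)$, which increases with $E$. An element exposed in $E$ is exposed in every subset of $E$ that contains it. Hence deleting exposed elements one at a time, in any order, ends at $\core(E)$.

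We first bound the number of such deletions. Encoding a set through repeated extraction of its elements is the method of \citet{Kapralov2017}. \citet{Zhang2026} reconstructs test answers along a sequence of deletions from counts and last witnesses. Here we reveal a random half of the extracted elements, after which a bounded number of bits per test suffices on average.

\begin{lemma}\label{lem:count}
Let $|\F|=m\le\ell^4$. Let $x_1,\dots,x_n$ be a uniformly random ordering of $[n]$, put $X_j=\{x_1,\dots,x_j\}$, and let
\[
N=|\{j\le J:x_j\notin\core(X_j)\}|.
\]
Then $\PP(N\ge2h)\le n^{-h/6}$ for every integer $h\ge9m/\ell$. In particular, $\EE[N]\le18m/\ell+\mathcal{O}(1)$.
\end{lemma}
\begin{proof}
Starting from $X_J$, perform the following step for $j=J,J-1,\dots,1$: delete exposed elements until none is left, and then delete $x_j$ if it is still present. By induction, step $j$ begins with a set between $\core(X_j)$ and $X_j$, and its first part ends at $\core(X_j)$. So $x_j$ is deleted as an exposed element exactly when $x_j\notin\core(X_j)$.

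Suppose $N\ge2h$. Mark the indices of the first $2h$ elements deleted as exposed. After the last of these, abandon the process and delete the remaining elements in decreasing order of index. In the resulting order on $[J]$, the unmarked indices decrease. The marked indices and the order can thus be chosen in at most $J^{4h}$ ways.

Declare $h$ of the marked indices \emph{hidden} and all other indices in $[J]$ \emph{visible}. For $A\in\F$, let $g_A$ count the hidden elements of $A$ deleted after all its visible elements. Then $g_A\ge i$ requires that the last $i$ elements deleted from $A$ all be hidden. If the hidden indices are chosen uniformly, this has probability at most $2^{-i}$. Some choice therefore satisfies $\sum_Ag_A\le m$, and at most $\binom{2m}{m}\le4^m$ vectors $(g_A)$ have this property. Call the order, the hidden indices and this vector a \emph{record}. There are at most $J^{4h}4^h4^m$ records.

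Fix a record and the values $x_j$ at the visible indices. We count the hidden values that can produce this record, choosing them in order of deletion. Just before a hidden deletion, the values already chosen determine whether each $A\in\F$ meets the current set. It does if a visible element of $A$ is still present. Otherwise it does exactly when fewer than $g_A$ hidden elements of $A$ have been deleted since its last visible element, or since the start if it has none. The candidate set of the current set is therefore known. The next hidden element is exposed, so it lies in one of at most $m$ known sets of size at most $z$.

This leaves at most $(mz)^h$ choices of the hidden values. Given the visible values, each choice has probability at most $(n-J)^{-h}$. Hence
\[
\PP(N\ge2h)\le4^m\left(\frac{4J^4mz}{n-J}\right)^h\le4^mn^{-h/3}\le n^{-h/6},
\]
where the last step uses $m\le h\ell/9$. Summing the tail gives the bound on $\EE[N]$.
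\end{proof}

Lemma~\ref{lem:count} shows that a random set is close to an ambiguous one. We need a lower bound on the probability that it is itself ambiguous, and this follows from closure under unions alone. Let $E(u)$ contain each element independently with probability $1-e^{-u}$. The union of independent copies of $E(u)$ and $E(v)$ then has the law of $E(u+v)$.

\begin{lemma}\label{lem:union}
Let $\G$ be any union-closed family of subsets of $[n]$ containing $\varnothing$, and let $\core(E)$ be its largest member contained in $E$. Define
\[
f(u)=-\log\PP\{E(u)\in\G\},\qquad q_x(u)=\PP\{x\notin\core(E(u)\cup\{x\})\},\qquad Q=\sum_xq_x .
\]
Then, for every $v>0$,
\[
\int_0^vf(u)\,\frac{du}{u}\le2\int_0^vQ(u)\,du .
\]
\end{lemma}
\begin{proof}
Write $E=E(u)$. For $C\in\G$, let $\Gamma(C)=\{y:C\cup\{y\}\notin\G\}$. If $\core(E)=C$, then $C\subseteq E\subseteq C\cup\Gamma(C)$ by maximality. Adding one element to a set multiplies its probability by $e^u-1$, so
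\[
\PP\{\core(E)=C\}\le\PP\{E=C\}\,e^{u|\Gamma(C)|}.
\]
Dividing by the exponential and summing over $C$ gives $\PP\{E\in\G\}\ge\EE\,e^{-u|\Gamma(\core(E))|}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
f(u)\le u\,\EE|\Gamma(\core(E))|.
\end{equation}

Consider $y\in\Gamma(\core(E))$. The expected number of such $y$ with $y\notin\core(E\cup\{y\})$ is at most $Q(u)$. For any other such $y$, we have $y\notin E$, and $\core(E\cup\{y\})$ contains $\core(E)\cup\{y\}$. The containment is strict, since only the first set belongs to $\G$. Thus adding $y$ brings some $x\in E\setminus\core(E)$ into the core.

The event $\{x\in\core(E\cup\{x\})\}$ is increasing and does not depend on whether $x\in E$. The Margulis--Russo formula, obtained by differentiating one coordinate at a time, gives
\[
-q_x'(u)=\sum_{y\ne x}\PP\bigl\{y\notin E,\ x\notin\core(E\cup\{x\}),\ x\in\core(E\cup\{x,y\})\bigr\}.
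\]
Requiring also that $x\in E$ multiplies each term by $1-e^{-u}\le u$. So the expected number of elements $y$ of the second kind is at most $-uQ'(u)$. By \eqref{eq:jensen}, $f(u)/u\le Q(u)-uQ'(u)$. The integral of the right side over $(0,v)$ equals $2\int_0^vQ(u)\,du-vQ(v)$.
\end{proof}

We now combine the two lemmas. Integrating over the density in this way is analogous to the area theorem for erasure decoding of \citet{Ashikhmin2004}, with ambiguous sets in the role of stopping sets.

\begin{proposition}\label{prop:area}
Let $|\F|=m\le\ell^4$, and let $f(u)=-\log\PP\{E(u)\text{ is ambiguous}\}$. Then
\begin{equation}\label{eq:area}
\int_0^{u_0}f(u)\,\frac{du}{u}\le\frac{40m}{\ell}+\mathcal{O}(1).
\end{equation}
Moreover, for $0<u\le u_0$ and every integer $h\ge9m/\ell$,
\begin{gather}
f(u)\le80m/\ell+\mathcal{O}(1),\label{eq:pointwise}\\
\PP\{|E(u)\setminus\core(E(u))|\ge2h\}\le2n^{-1/6}.\label{eq:distance}
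\end{gather}
\end{proposition}
\begin{proof}
Give the elements independent standard exponential times $\xi_x$, set $E(u)=\{x:\xi_x\le u\}$, and order the elements by their times. We have $\PP\{|E(u_0)|>J\}\le(enu_0/J)^J\le e^{-J}$. Conditioning on $\xi_x$ for each $x$ yields
\[
\int_0^{u_0}e^{-u}Q(u)\,du=\EE\bigl|\{x:\xi_x\le u_0,\ x\notin\core(E(\xi_x))\}\bigr|\le\EE[N]+ne^{-J}.
\]
Lemmas~\ref{lem:count} and~\ref{lem:union} now give \eqref{eq:area}.

Closure under unions implies $f(u)\le f(v)+f(u-v)$ for $0<v<u$. Averaging over $v$ gives $f(u)\le\frac2u\int_0^uf(v)\,dv\le2\int_0^uf(v)\,dv/v$, which proves \eqref{eq:pointwise}. Finally, if $|E(u)|\le J$, then every element of $E(u)\setminus\core(E(u))$ is counted by $N$, since the core is increasing. This proves \eqref{eq:distance}.
\end{proof}

\subsection{Two rounds require $\Omega(\log^3n)$ expected tests}
For fixed $0<\theta\le1/40$, define a prior $\pi_\theta$ as follows. Choose $\log u$ uniformly from the interval $[-(1-\theta)\ell,\,-(1-2\theta)\ell]$, which has length $\theta\ell$, and take $E=E(u)$. Then $u\le u_0$, and $E$ is empty with probability at most $\exp(-n^\theta)$. We write $\pi=\pi_{1/40}$.

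Fix a deterministic exact two-round procedure, and let $\F$ be its first round together with $[n]$. If $|\F|>10^{-4}\ell^3$, there is nothing to prove. Otherwise \eqref{eq:area} shows that the mean of $f(u)$ under $\pi$ is at most $0.16\ell+o(1)$. By Jensen's inequality, $E$ is nonempty and ambiguous with probability at least $n^{-0.17}$. Lemma~\ref{lem:last} then gives an expected cost of at least $zn^{-0.17}>\ell^3$. Averaging over the seed proves $R_n^{(2)}=\Omega(\ell^3)$.

\subsection{Three rounds require $\Omega(\log^{3/2}n)$ expected tests}
For $r\ge3$, the tests that precede the last round depend on $E$, so deleting exposed elements may change the family of tests. We prevent this by superposing several inputs that give the same early answers. In this subsection and the next, we assume that $[n]$ is tested in the first round, at the cost of at most one test. The \emph{early transcript} is the list of tests and answers in the first $r-2$ rounds. For a deterministic procedure, let $\tau(u)$ be its expected cost on $E(u)$.

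\begin{lemma}\label{lem:copies}
Fix a deterministic exact $r$-round procedure with $r\ge3$. Let $\ell\le m\le\ell^2$, $t=2\lceil9m/\ell\rceil$ and $0<tu\le u_0$. Let $y$ be an early transcript in which $[n]$ is positive and for which the first $r-1$ rounds have at most $m$ tests. Let $\rho$ be the probability that $E(u)$ produces $y$. If $(\rho\ell^{-5})^t\ge n^{-1/10}$, then $\tau(tu)>n^{1/8}$.
\end{lemma}
\begin{proof}
The transcript $y$ determines the family $\F$ of tests in the first $r-1$ rounds. All cores below refer to this family. Let $Z_1,\dots,Z_t$ be independent copies of $E(u)$. Their union $Z$ has the law of $E(v)$, where $v=tu$. All the copies produce $y$ with probability $\rho^t\ge n^{-1/10}$. Consider three further conditions:
\begin{enumerate}[(i)]
\item the sets $Z_i$ are pairwise disjoint;
\item $|Z\setminus\core(Z)|<t$;
\item every $A\in\F$ with $v|A|>\ell^2$ contains at least $t$ elements of $Z$.
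\end{enumerate}
Condition (i) fails with probability at most $nv^2\le n^{-9/10}$. Condition (ii) fails with probability at most $2n^{-1/6}$, by \eqref{eq:distance}. In (iii), the mean of $|A\cap Z|$ is at least $\ell^2/2$ while $t\le20\ell$, so Chernoff's bound gives failure probability at most $me^{-\ell^2/16}$. Therefore, with probability at least $\rho^t/2$, all copies produce $y$ and (i)--(iii) hold. Consider this event.

By (i) and (ii), some copy satisfies $Z_i\subseteq\core(Z)\subseteq Z$. Both $Z_i$ and $Z$ give the recorded answer to every test in $y$, and hence so does $\core(Z)$. Thus $\core(Z)$ belongs to the family $\mathcal{S}$ of ambiguous sets that produce $y$. By Lemma~\ref{lem:last}, every input in $\mathcal{S}$ costs at least $z$ tests.

Each $x\in Z\setminus\core(Z)$ is exposed in some set containing $\core(Z)$. It therefore lies in a test $A\in\F$ with $|A\cap\cl(\core(Z))|\le z$. Since the core is ambiguous, $A$ misses it. So $|A\cap Z|<t$ by (ii), and $v|A|\le\ell^2$ by (iii). Let $W$ be the union of all $A\in\F$ with $v|A|\le\ell^2$. Then $v|W|\le\ell^4$, and $Z$ is obtained from a member of $\mathcal{S}$ by adding fewer than $t$ elements of $W$. Consequently
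\[
\frac{\rho^t}{2}\le\PP\{Z\in\mathcal{S}\}\sum_{j=0}^{t-1}\bigl(|W|(e^v-1)\bigr)^j\le\PP\{Z\in\mathcal{S}\}\,\ell^{5t}.
\]
It follows that $\tau(v)\ge zn^{-1/10}/2>n^{1/8}$.
\end{proof}

The lemma implies that a cheap procedure must gather substantial information before its last two rounds.

\begin{proposition}\label{prop:information}
Let $r\ge3$ and $\ell\le M\le\ell^{3/2}$. Suppose that a randomized exact $r$-round procedure has expected cost at most $M$ under $\pi$. Let $\rho$ be the probability of the observed early transcript, given the seed and $u$. Then, with probability at least $4/5$ over the seed, $u$ and $E$,
\[
\log\frac1\rho\ge\frac{\ell^2}{2000M}-5\log\ell .
\]
\end{proposition}
\begin{proof}
Take $m=10M$ in Lemma~\ref{lem:copies}, so that $t\le200M/\ell$. We have $\PP(T>m)\le1/10$, $\PP(E=\varnothing)=o(1)$ and $\PP(tu>u_0)=40(\log t)/\ell=o(1)$. Since $\log u$ is uniform,
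\[
\EE\bigl[\tau(tu)\mathbf{1}\{tu\le u_0\}\bigr]\le\EE[\tau(u)]\le M .
\]
So the event $\{tu\le u_0,\ \tau(tu)>n^{1/8}\}$ also has probability $o(1)$. Outside these four events, Lemma~\ref{lem:copies} forces $(\rho\ell^{-5})^t<n^{-1/10}$. Taking logarithms gives the claim.
\end{proof}

On the other hand, a test is informative only near one scale of $u$. This locality also underlies the one-round bounds of \citet{Bshouty2023} and \citet{Bshouty2026}. Let $H_{\mathrm b}$ denote binary entropy, and put $\kappa=\int_0^\infty H_{\mathrm b}(e^{-v})\,dv/v<\infty$. A test $A$ is negative on $E(u)$ with probability $e^{-u|A|}$. If $V$ is the answer vector of $m$ fixed tests, then subadditivity and the substitution $v=u|A|$ give
\begin{equation}\label{eq:scale}
H(V\mid u)\le\frac{\kappa m}{\theta\ell}\qquad\text{under }\pi_\theta .
\end{equation}

Now let $r=3$, and let $M$ be the larger of $\ell$ and the expected cost under $\pi$. We may assume $M\le\ell^{3/2}$. The early transcript is the first round, whose expected size is at most $M$. Applying \eqref{eq:scale} for each seed, and then Proposition~\ref{prop:information}, we get
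\[
\frac{40\kappa M}{\ell}\ge\EE\Bigl[\log\frac1\rho\Bigr]\ge\frac45\left(\frac{\ell^2}{2000M}-5\log\ell\right).
\]
As $\ell^2/M\ge\sqrt\ell$, the term $5\log\ell$ is negligible. Hence $M^2=\Omega(\ell^3)$, which proves $R_n^{(3)}=\Omega(\ell^{3/2})$.

\subsection{Four rounds cannot attain the adaptive constant}
Fix $0<\delta\le1/40$. Suppose that a randomized exact four-round procedure has expected cost at most $(1+\delta)\log_2n+1$ on every input. Let $m_1$ be the size of its first round, which depends only on the seed, and let $Y_1$ be the first-round answer vector. We derive a contradiction when $\delta$ is small.

We first use $\pi_\delta$ to show that $m_1$ is small. Fix the seed and $u$. An element is output only if it is excellent, and hence with probability at most $u\le n^{-(1-2\delta)}$. The output therefore has entropy at least $(1-2\delta)\ell-o(1)$. Given $Y_1$, the later answers form a prefix-free code, so this entropy is at most $H(Y_1)+(\tau(u)-m_1)\log2$. By \eqref{eq:scale}, the mean of $H(Y_1)$ over the seed and $u$ is $\mathcal{O}(1/\delta)$. Averaging gives $\EE[m_1]\log2\le3\delta\ell+\mathcal{O}(1/\delta)$, and so
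\begin{equation}\label{eq:m1}
\EE[m_1+1]\le5\delta\ell .
\end{equation}

Now use the prior $\pi$. For each seed, let $y(u)$ be the vector that declares a first-round test $A$ positive exactly when $u|A|\ge1$. The true answer to $A$ differs from this prediction with probability at most $\varphi(u|A|)$, where $\varphi(v)=v$ for $v<1$ and $\varphi(v)=e^{-v}$ otherwise. Since $\int_0^\infty\varphi(v)\,dv/v\le2$, inequality \eqref{eq:m1} gives
\[
\PP\{Y_1\ne y(u)\}\le80\,\EE[m_1]/\ell\le400\delta .
\]

As $u$ varies, $y(u)$ takes at most $m_1+1$ values. Let $\F^*$ consist of the first-round tests, together with the tests of every second round that follows one of these values and has size at most $20\ell$. This family depends only on the seed, and $|\F^*|\le21\ell(m_1+1)$. Let $\rho^*$ be the probability, given the seed and $u$, of the answer vector that $E$ produces on $\F^*$. By \eqref{eq:scale} and \eqref{eq:m1}, $\EE[\log(1/\rho^*)]\le4200\kappa\delta\ell$.

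If $Y_1=y(u)$ and $T\le20\ell$, all tests of the first two rounds belong to $\F^*$, and hence $\rho\ge\rho^*$. The expected cost is at most $2\ell$. Applying Markov's inequality to $T$ and to $\log(1/\rho^*)$, we find
\[
\PP\{\log(1/\rho)\le42000\kappa\delta\ell\}\ge\frac45-400\delta .
\]
Proposition~\ref{prop:information} with $M=2\ell$ gives $\PP\{\log(1/\rho)\ge\ell/5000\}\ge4/5$. These statements are incompatible for a sufficiently small absolute constant $\delta$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Known prevalence and the feasibility boundary}
We now prove Theorem~\ref{thm:bayes}. For the lower bounds it suffices to consider deterministic procedures. Let $\F$ be the first round together with $[n]$, and put $m=|\F|$.

\paragraph{Part (a).} Screen $[n]$ with $k=\lceil2\ell/\log\ell\rceil$. Since $\PP(|E|>k)\le\lambda^k/k!\le1/n$, the expected cost is $\mathcal{O}(\ell^2/\log\ell)$. This is the known upper bound for full recovery.

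A procedure admissible at $\alpha_n$ must succeed almost surely on every nonempty input, so Lemma~\ref{lem:last} applies to both quantities in (a). Suppose $m\le\ell^2/(100\log\ell)$, and put $h=\lceil9m/\ell\rceil$. Then $2h\le0.18\ell/\log\ell+2$. If $\core(X_{2h})$ is empty, then $N\ge2h$. By Lemma~\ref{lem:count}, $X_{2h}$ therefore has a nonempty ambiguous subset with probability at least $1/2$. A union bound over sets of positions gives some $1\le k\le2h$ for which a fraction at least $2^{-2h-1}=n^{-o(1)}$ of the $k$-subsets of $[n]$ is ambiguous. Also
\[
\PP(|E|=k)\ge(\lambda/k)^k(1-\lambda/n)^n\ge n^{-0.18-o(1)}.
\]
By Lemma~\ref{lem:last}, the expected cost exceeds $n^{0.06}$. Whatever the value of $m$, it is thus $\Omega(\ell^2/\log\ell)$.

\paragraph{Part (b).} Put $p=n^{-\beta}$. Apply identification to $4b$ disjoint blocks of size $\lfloor1/p\rfloor$, and test all elements individually if none is found. By the calculation in \eqref{eq:isolate}, the blocks are independently isolating with probability at least $1/6$. The expected cost is $\mathcal{O}(\ell^2)$.

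For the lower bound, suppose $m\le\beta^2\ell^2/600$. Start with any set $W$ of size $\min\{n,\lceil p^{-1.02}\rceil\}$. While some $A\in\F$ has $0<|A\setminus W|\le\ell/p$, add $A$ to $W$. This adds at most $m\ell/p$ elements, so the final size $n'=|W|$ is at most $2p^{-1.02}$. We also have $\log n'\ge\beta\ell$ and $pn'\ge n^{\Omega(1)}$.

Apply \eqref{eq:pointwise} on the ground set $W$, with threshold $z'=\lfloor(n')^{1/4}\rfloor$, to the family $\F'=\{W\}\cup\{A\in\F:A\subseteq W\}$. Here $u=-\log(1-p)\le(n')^{-19/20}$ and $|\F'|\le(\log n')^2/500$. So $E\cap W$ is nonempty and ambiguous for $\F'$ with probability at least $(n')^{-0.17}$. Independently, with probability at least $1-m/n$, every test not contained in $W$ meets $E\setminus W$.

When both events occur, all negative tests lie inside $W$. Every test not contained in $W$ then retains more than $\ell/p>z'$ candidates, and $E$ is ambiguous for $\F$ with threshold $z'$. Lemma~\ref{lem:last} gives an expected cost of at least $z'(n')^{-0.17}/2=n^{\Omega(1)}$. This proves (b).

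\paragraph{Part (c).} The output has entropy at least $\PP(E\ne\varnothing)\log(1/p)=\Omega(\ell)$, which gives the lower bound. For $p=\lambda/n$, use the last three rounds of the four-round construction with $S=[n]$. Since $\PP(|E|=k)\le\lambda^k/k!$, estimate \eqref{eq:jstar} still holds given $E\ne\varnothing$, with constants depending on $\lambda$. For $p=n^{-\beta}$, apply Lemma~\ref{lem:routine} with $\sigma=b$, taking for $\mathcal{L}_j$ the $j$th block from (b). Both procedures have expected cost $\mathcal{O}(\ell)$. This completes the proof of Theorem~\ref{thm:bayes}.

\subsection{Discussion}
The results separate the effects of the three changes described in Section~\ref{sec:intro}. For two rounds there are four regimes.
\begin{enumerate}[(a)]
\item With $p=\lambda/n$ and a fixed tolerance $e^{-\lambda}<\alpha<1$, the expected cost is $\Theta(\log n)$ \citep{Nagananda2026}.
\item With the same prior and no avoidable failure, it is $\Theta(\log^2n/\log\log n)$. Finding one excellent element then has the same order of cost as finding all of them.
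\item With no errors and no knowledge of the prior, it is $\Theta(\log^3n)$.
\item With no errors and a worst-case bound on the number of tests, the cost is $\Theta(\sqrt n)$ \citep{Katona2011}.
\end{enumerate}
The growth in (b) and (c) is caused by rare inputs. Ambiguous sets may have total probability as small as $n^{-0.2}$ and still dominate the expectation, because each costs at least $\lfloor n^{1/4}\rfloor$ tests. A procedure in regime (a) can abandon an event of such small probability.

\section{Numerical illustration}\label{sec:numerical}
Table~\ref{tab:two} compares the explicit bound \eqref{eq:two-upper} with $2\sqrt n$, the leading term of the deterministic two-round cost.
\begin{table}[ht]
\centering
\begin{tabular}{|c|c|r|r|}
\hline
$n$ & $w$ & $4b(b+1)w+2$ & $2\sqrt n$\\
\hline
$2^{20}$ & 23 & 38{,}642 & 2{,}048\\
$2^{30}$ & 33 & 122{,}762 & 65{,}536\\
$2^{40}$ & 44 & 288{,}642 & 2{,}097{,}152\\
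$2^{50}$ & 54 & 550{,}802 & 67{,}108{,}864\\
$2^{60}$ & 64 & 936{,}962 & 2{,}147{,}483{,}648\\
\hline
\end{tabular}
\caption{An upper bound on $R_n^{(2)}$ and the leading term of the deterministic cost.}
\label{tab:two}
\end{table}
The randomized bound is larger at $n=2^{30}$ and smaller at $n=2^{40}$. We have not optimized the construction, and for moderate populations Katona's partition is cheaper. By Theorem~\ref{thm:main}, no exact two-round design improves on \eqref{eq:two-upper} by more than a constant factor in minimax expected cost.

\section{Conclusion and future directions}\label{sec:conclusion}
Under the minimax expected-cost criterion, the price of limited adaptivity in Katona's problem is now known up to constant factors. Four rounds are necessary and sufficient for logarithmic cost. Five are necessary and sufficient for the leading constant of bisection. The following questions remain open.
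\begin{enumerate}[(i)]
\item Leading constants: Do the ratios $R_n^{(2)}/\log^3n$, $R_n^{(3)}/\log^{3/2}n$ and $R_n^{(4)}/\log_2n$ converge? Our arguments leave wide gaps between the upper and lower constants.
\item One element or all: For $p=\lambda/n$, is the two-round cost of finding one excellent element asymptotically equal to that of full recovery? Theorem~\ref{thm:bayes} shows only that the orders agree.
\item Several elements and wrong answers: \citet{Gerbner2016} also study the search for $d$ excellent elements. How does the sequence of exponents $3,\ 3/2,\ 1$ change when $d$ grows with $n$, or when a growing number of answers may be lies?
\end{enumerate}

\end{document}
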